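\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\newcommand{\mac}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Optimal Noise Tolerance and Error of Minimum-Volume\\ Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbarino, Gillis and Saha showed that minimum-volume nonnegative matrix factorization (min-vol NMF) has error $O(\sqrt\ve)$ at noise level $\ve$ under the expanded sufficiently scattered condition ($p$-SSC), and asked whether their bounds are tight. We determine the tight bounds. For rank $r$, $q=\sqrt{r-p^2}$ and a well-conditioned basis of unit scale, min-vol NMF tolerates noise of order $(q-1)/(pr^{3/2})$, and its error is of order $pr^{3/2}\ve/\sqrt{q^2-1}$. Both orders are optimal up to absolute constants for every $r\ge3$ and every $p$, and so is our dependence on the conditioning. For small noise we also find the best error attainable by any estimator. It is smaller than that of min-vol NMF by a factor of order $q\sqrt r/p$.
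\end{abstract}

\section{Introduction}

Let $X\in\R^{m\times n}$ be a matrix whose columns are noisy convex combinations of $r$ unknown vectors, the columns of $W^\#\in\R^{m\times r}$. Recovering $W^\#$ from $X$ is the central task in hyperspectral unmixing and in topic modeling. Geometrically, one looks for a simplex that nearly contains the data.

\paragraph{Minimum-volume NMF} Many simplices do so, and a classical rule is to select a smallest one~\cite{Craig}. At noise level $\ve$, this gives the min-vol NMF problem
\begin{equation}\label{eq:minvol}
\min_{W\in\R^{m\times r},\,H\in\R^{n\times r}}\ \vol(W):=\det(W^\top W)\quad\text{such that}\quad \|X-WH^\top\|_{1,2}\le\ve,\ \ He=e,\ \ H\ge0 .
\end{equation}
Here $e$ is the all-ones vector and $\|\cdot\|_{1,2}$ is the largest Euclidean norm of a column. As in~\cite{BGS}, the sign of $W$ is not constrained. We measure the error by $\err(W,W'):=\min_\Pi\|W-W'\Pi\|_{1,2}$, where $\Pi$ ranges over the permutation matrices.

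\paragraph{Identifiability and the expanded SSC} Let $\Delta=\{h\in\R^r_+ : e^\top h=1\}$. A row stochastic matrix $H$ is \emph{$p$-SSC} if
\[
\mac K:=\{h\in\Delta:\ \|h\|\le 1/p\}\ \subseteq\ \conv(H^\top).
\]
Equivalently, its uniform pixel purity level~\cite{Lin} is at least $1/p$; see~\cite[Section~2]{BGS}. The case $p=1$ is separability. When $\ve=0$ and $p<\sqrt{r-1}$, min-vol NMF identifies $W^\#$~\cite{Fu,Lin}. In the noisy case we work under the assumption of~\cite{BGS}.

\begin{assumption}\label{ass}
$X=W^\#(H^\#)^\top+N^\#$, where $W^\#\in\R^{m\times r}$ has rank $r\ge3$, the matrix $H^\#$ is row stochastic and $p$-SSC with $1\le p<\sqrt{r-1}$, and $\|N^\#\|_{1,2}\le\ve$ with $\ve>0$. We write
\[
\sigma=\sigma_r(W^\#),\qquad q=\sqrt{r-p^2},\qquad \tau=\sqrt{q^2-1},\qquad \mu=\min\{\tau,1\}.
\]
\end{assumption}

\paragraph{Known robustness results and an open question} The main theorem of Barbarino, Gillis and Saha~\cite[Theorem~1]{BGS} states that an optimal solution $W^*$ of~\eqref{eq:minvol} satisfies
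\begin{equation}\label{eq:old}
\ve\le c\,(\min\{q,\sqrt2\}-1)^2\frac{\sigma q^2}{r^{9/2}p^2}
\quad\Longrightarrow\quad
\err(W^\#,W^*)\le C\|W^\#\|\sqrt{\frac{r^{7/2}p^2}{\mu^2q^2}\,\frac\ve\sigma}.
\end{equation}
(For $r=2$ this allows no noise, so we leave that case out.) Their Theorem~2 treats $p\le1+c/r$. It gives the error $C\|W^*\|(r^{3/2}\ve/\sigma+r(p-1))$ when $\ve\le c\sigma/r^{3/2}$. They leave the tightness of both theorems open.

The other guarantees beyond separability that we know of concern different estimators or models. Javadi and Montanari~\cite{JM} analyze archetypal analysis under a quantitative uniqueness assumption. Chen et al.~\cite{CHYL} analyze an integrated likelihood under a perturbed scattering condition. The papers~\cite{Najafi,LGZ} assume that the data are sampled uniformly from the simplex.

\paragraph{Summary of the main contributions} Our first theorem improves both the hypothesis and the conclusion of~\eqref{eq:old}.

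\begin{theorem}\label{th:upper}
There are absolute constants $C_\ve,C_e>0$ such that, under Assumption~\ref{ass}, if
\begin{equation}\label{eq:threshold}
\ve\ \le\ C_\ve\,\frac{q-1}{p\,r^{3/2}}\,\sigma,
\end{equation}
then every optimal solution $(W^*,H^*)$ of~\eqref{eq:minvol} satisfies
\[
\err(W^\#,W^*)\ \le\ C_e\,\|W^\#\|_{1,2}\,\frac{p\,r^{3/2}}{\sqrt{q^2-1}}\,\frac{\ve}{\sigma}.
\]
The same holds for every feasible solution with $\vol(W^*)\le\vol(W^\#)$.
\end{theorem}

The proof gives $C_\ve=5\cdot10^{-7}$ and $C_e=2000$, which we have not tried to optimize. Our second theorem shows that only these constants can be improved.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ such that the following holds for all $r\ge3$, $1\le p<\sqrt{r-1}$ and $L\ge\sigma>0$.
\begin{enumerate}
\item[(a)] If $\ve>0$ satisfies~\eqref{eq:threshold}, there is an instance of Assumption~\ref{ass} with $W^\#=\operatorname{diag}(L,\sigma,\dots,\sigma)$ in which every optimal solution of~\eqref{eq:minvol} satisfies
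\[
\err(W^\#,W^*)\ \ge\ c\,L\,\frac{p\,r^{3/2}}{\sqrt{q^2-1}}\,\frac\ve\sigma .
\]
\item[(b)] If $\ve\ge C(q-1)\sigma/(p\,r^{3/2})$, there is an instance with $W^\#=\sigma I$ in which every optimal solution satisfies $\err(W^\#,W^*)\ge c\,\sigma$.
\end{enumerate}
In both cases optimal solutions exist.
\end{theorem}

For $q$ close to $1$, the worst-case relative error therefore jumps from order $\sqrt{q-1}$ to order $1$ while the noise grows by only a constant factor.

Theorem~\ref{th:lower} is about min-vol NMF. Our last theorem concerns all estimators.

\begin{theorem}\label{th:minimax}
There are absolute constants $c,C>0$ such that the following holds for all $r\ge3$, $1\le p<\sqrt{r-1}$ and $0<\ve\le C_\ve\mu^2\sigma/r^5$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, if $(W,H)$ is feasible for~\eqref{eq:minvol}, $\vol(W)\le\vol(W^\#)$ and $H$ is $p$-SSC, then
\[
\err(W^\#,W)\le C\,\|W^\#\|\,\frac{rp^2}{q\tau}\,\frac\ve\sigma .
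\]
\item[(b)] Some matrix $X$ has two decompositions as in Assumption~\ref{ass} whose bases $W_1,W_2$ have all singular values in $[\sigma,2\sigma]$ and satisfy $\err(W_1,W_2)\ge c\,rp^2\ve/(q\tau)$.
\end{enumerate}
\end{theorem}

In (b), any estimator errs by at least $\err(W_1,W_2)/2$ on one of the two decompositions. So for well-conditioned bases and small noise, the minimax error is of order $rp^2\ve/(q\tau)$. It is attained by adding the $p$-SSC as a constraint in~\eqref{eq:minvol}. Without this constraint, min-vol NMF has the minimax order exactly when $q=O(1)$.

\paragraph{Recovery of $H^\#$} As observed in~\cite{BGS}, once the columns are matched, each row of $H^*$ is within $(\err(W^\#,W^*)+2\ve)/\sigma$ of the corresponding row of $H^\#$. Theorem~\ref{th:upper} thus gives a linear bound for $H^\#$ as well.

\paragraph{Outline of the paper} Section~\ref{sec:pssc} gives the properties of the $p$-SSC that we need. Sections~\ref{sec:upper} and~\ref{sec:lower} state the main lemmas and explain how they lead to the upper and lower bounds. The complete proofs are in the Appendix.

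\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|A\|_1$ for the largest $\ell_1$ norm of a column. We use $\|AB\|_{1,2}\le\|A\|_{1,2}\|B\|_1$ and $\|AB\|_{1,2}\le\|A\|\|B\|_{1,2}$. The unit vectors are $e_i$, the indicator vector of a set $T$ is $\one_T$, and $[r]=\{1,\dots,r\}$. We set $d=r-1$, $P=I-ee^\top/r$ and $\mac E=\{h:e^\top h=1\}$. A set is \emph{within $\eta$} of another if each of its points is at distance at most $\eta$ from the other. The constants $c,C$ and those in $O(\cdot)$ are absolute and may change from line to line.

\section{Expanded SSC: further properties}\label{sec:pssc}

\subsection{Geometry}

Let $\omega:=p\sqrt r/q\in[1,r]$ and $\varrho:=1/\sqrt{rd}$. Since $\|h\|^2=1/r+\|h-e/r\|^2$ on $\mac E$,
\[
\mac Q:=\{h\in\mac E:\|h-e/r\|\le\varrho\}\ \subseteq\ \mac K=\{h\in\Delta:\|h-e/r\|\le1/\omega\}.
\]
The ball $\mac Q$ is inscribed in $\Delta$ and touches the $i$th facet at $c_i:=(e-e_i)/d$. Considering $\tau\le1$ and $\tau\ge1$ separately gives
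\begin{equation}\label{eq:params}
\tau\le q\mu\le\sqrt2\,\tau,\qquad q-1\le q\mu^2\le4(q-1).
\end{equation}
The natural measure of the noise turns out to be
\[
\beta:=r\omega\eta,\qquad\text{where }\eta:=2\ve/\sigma .
\]
By~\eqref{eq:params}, condition~\eqref{eq:threshold} gives $\beta\le10^{-6}\mu^2$, and $\beta/\mu$ lies between $\sqrt2$ and $2$ times $pr^{3/2}\ve/(\tau\sigma)$.

\subsection{Testing all facets at once}

Noise of size $\eta$ can push one facet of $\Delta$ inwards by about $\eta$, which changes the logarithm of the volume by about $r\eta$. Summing over the facets suggests a total of $r^2\eta$. This is too pessimistic when $q$ is large. A point of $\mac K$ can lie on about $q^2$ facets, and a single noise vector must then account for all of them. The next lemma uses such points to reduce the total to $\beta$. It also detects an arbitrary tilt $v_i$ of each facet.

\begin{lemma}\label{lem:test}
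Let $v_1,\dots,v_r\in\R^r$ satisfy $e^\top v_i=e_i^\top v_i=0$. There is a random pair $(h,f)\in\mac K\times\R^r_+$ such that $\E\|f-e\|^2\le32\omega^2$ and, for every $i$,
\[
f_ih_i=0,\qquad \E f_i=1,\qquad \E[f_i\,v_i^\top h]\le-\frac{\mu}{12r}\|v_i\| .
\]
\end{lemma}

The proof is in Appendix~\ref{app:test}. For large $p$ it borrows the Gaussian sign rounding behind the $\pi/2$ theorem of Rietz and Nesterov~\cite{Rietz,Nesterov}.

\section{Robustness under the $p$-SSC}\label{sec:upper}

\subsection{Reduction to a simplex in $\mac E$}

We first express a feasible solution in the coordinates of $W^\#$ and project it onto $\mac E$.

\begin{lemma}\label{lem:reduce}
Under Assumption~\ref{ass}, let $r\eta\le1/10$ and let $(W,H)$ be feasible for~\eqref{eq:minvol} with $\vol(W)\le\vol(W^\#)$. Then $A:=P(W^\#)^\dagger W+ee^\top/r$ is invertible, $e^\top A=e^\top$ and $\log|\det A|\le3r\eta$. Moreover, for every $h\in\mac K$ there is $g\in\Delta$ with
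\begin{equation}\label{eq:pair}
\|Wg-W^\#h\|\le2\ve,\qquad\|Ag-h\|\le\eta .
\end{equation}
If $H$ is $p$-SSC, then also for every $g\in\mac K$ there is $h\in\Delta$ satisfying~\eqref{eq:pair}.
\end{lemma}

\subsection{The contribution of each facet to the volume}

Let $A$ be any invertible matrix with $e^\top A=e^\top$. Let $\rho_i^\top$ be the rows of $R=A^{-1}$. They sum to $e^\top$, and $\conv(A)=\{h\in\mac E:Rh\ge0\}$. Define
\[
\nu_i=\sqrt{r/d}\;\|P\rho_i\|,\qquad \lambda_i=\min_{h\in\mac Q}\rho_i^\top h=\frac{e^\top\rho_i-\nu_i}{r},\qquad x_i=\rho_i-\lambda_ie .
\]
Then $e^\top x_i=\|x_i\|=\nu_i>0$. Fix any ordering of the $x_i$, and let $t_i\le\nu_i$ be the distance from $x_i$ to the span of its predecessors. Put $\psi(x)=x-1-\log x\ge0$. The next lemma is the Hadamard and AM--GM argument of~\cite{Fu,BGS}, arranged so that each facet has its own term.

\begin{lemma}\label{lem:had}
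The numbers $D_i:=r\lambda_i+\psi(\nu_i)+\log(\nu_i/t_i)$ satisfy $\sum_iD_i\le\frac rd\log|\det A|$. In particular, $\mac Q\subseteq\conv(A)$ implies $|\det A|\ge1$.
\end{lemma}
\begin{proof}
Let $\Lambda=\sum_i\lambda_i$, so that $\sum_i\nu_i=r(1-\Lambda)>0$. The matrix with rows $x_i^\top$ is $(I-\lambda e^\top)R$. Hence
\[
\frac{1-\Lambda}{|\det A|}=\prod_it_i\le\prod_i\nu_i\le(1-\Lambda)^r ,
\]
and so $-\log(1-\Lambda)\le\frac1d\log|\det A|$. Now use $\sum_iD_i=-\sum_i\log t_i=\log|\det A|-\log(1-\Lambda)$. If $\mac Q\subseteq\conv(A)$, then every $D_i\ge0$.
\end{proof}

\subsection{Sketch of the proof of Theorem~\ref{th:upper}}

The core of the proof is a stability statement for the smallest simplex containing $\mac K$.

\begin{lemma}\label{lem:stab}
Let $\eta\ge0$ and $\beta=r\omega\eta\le10^{-6}\mu^2$. Let $A$ be invertible with $e^\top A=e^\top$ and $\log|\det A|\le3r\eta$. If $\mac K$ is within $\eta$ of $\conv(A)$, then $\|A\Pi-I\|_1\le800\beta/\mu$ for some permutation matrix $\Pi$.
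\end{lemma}

We match as many facets of $\conv(A)$ as possible with nearly parallel facets of $\Delta$. An unmatched facet contributes at least $c\mu^2$ to $\sum_iD_i$. By Lemma~\ref{lem:test}, the matched facets together contribute at least $c\mu$ times the sum of their tilts, minus $O(\beta)$. Hence all facets are matched, and the tilts sum to $O(\beta/\mu)$. The error is linear in $\ve$ because a tilt costs volume to first order. The details and the return from $A$ to $W^*$ are in Appendix~\ref{app:upper}.

\subsection{Comparison with earlier bounds}

The table lists the orders when all singular values of $W^\#$ are of order one. For $p=1$ the entries from~\cite{BGS} are those of their Theorem~2.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc|ccc}
&\multicolumn{2}{c|}{admissible $\ve$}&\multicolumn{3}{c}{error}\\
&\cite{BGS}&Theorem~\ref{th:upper}&\cite{BGS}&Theorem~\ref{th:upper}&minimax (small $\ve$)\\\hline
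$p=1$&$r^{-3/2}$&$r^{-1}$&$r^{3/2}\ve$&$r\ve$&$\ve$\\
$p=q$&$r^{-9/2}$&$r^{-3/2}$&$r^{7/4}\sqrt\ve$&$r^{3/2}\ve$&$r\ve$\\
$\tau\le1$&$\tau^4r^{-11/2}$&$\tau^2r^{-2}$&$r^{9/4}\sqrt\ve/\tau$&$r^2\ve/\tau$&$r^2\ve/\tau$
\end{tabular}
\end{center}
Theorem~\ref{th:upper} also replaces $\|W^\#\|$ by $\|W^\#\|_{1,2}$, which can be smaller by a factor up to $\sqrt r$. Near separability it removes the term $r(p-1)$, which does not vanish with the noise.

\section{Tightness of the bounds}\label{sec:lower}

\subsection{From polytopes to data sets}

Let $\mac Y\subseteq\Delta$ be a polytope of dimension $d$. We call $A\in\R^{r\times r}$ \emph{$\mac Y$-optimal} if it minimizes $|\det A|$ subject to $\mac Y\subseteq\conv(A)$. This containment forces $A$ to be invertible with $e^\top A=e^\top$. The next lemma turns such a problem into an instance of~\eqref{eq:minvol}.

\begin{lemma}\label{lem:real}
Let $W^\#\in\R^{r\times r}$ be invertible, let $W^\#\mac K$ be within $\ve$ of $W^\#\mac Y$, and let $\delta>0$. There is an instance of Assumption~\ref{ass} with these $W^\#,p,\ve$ in which~\eqref{eq:minvol} has optimal solutions, and each of them satisfies $\|W^*-W^\#A\|_{1,2}\le\delta$ for some $\mac Y$-optimal $A$.
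\end{lemma}

\subsection{A stretched simplex}

Let either $k=1$, or $k=3$ with $r\ge5$ and $\tau\le1/4$. Put $\mac J=\{k+1,\dots,r\}$. For small $s>0$, set
\[
\theta=\frac s{|\mac J|},\qquad a=\frac{(1+3s)\theta}{d},\qquad\zeta=1-|\mac J|a,\qquad
R_s=\frac1\zeta\Big(I-se_1e_1^\top+\one_{\mac J}(\theta e_1-ae)^\top\Big).
\]
Then $e^\top R_s=e^\top$ and $\|R_s-I\|=O(s)$. Let $A_s=R_s^{-1}$ and $\mac S_s=\conv(A_s)$, so that $\|A_s-I\|=O(s)$. A point $h\in\mac E$ has the following barycentric coordinates $g=R_sh$ in $\mac S_s$:
\begin{equation}\label{eq:bary}
\zeta g_1=(1-s)h_1,\qquad \zeta g_j=h_j\quad(1<j\le k),\qquad\zeta g_i=h_i+\theta h_1-a\quad(i\in\mac J).
\end{equation}
Thus many facets are tilted slightly in the same direction, and the first vertex moves outwards by order $s$.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $s_0>0$ such that the following holds for $0<s\le s_0$.
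\begin{enumerate}
\item[(i)] $A_s\mac Q\subseteq\Delta$, and the points of $A_s\mac Q$ have positive entries on $\mac J$.
\item[(ii)] Every $h\in\mac K$ can be moved into $\mac K\cap\mac S_s$ by adding a vector supported on $\mac J$ of norm at most $Cs(\mu+s)/(r\omega)$.
\item[(iii)] $A_s\mac K$ is within $Cs\mu/\omega^2$ of $\Delta$.
\item[(iv)] $(A_s)_{11}\ge1+s/3$.
\end{enumerate}
\end{lemma}

\subsection{Sketch of the proofs of Theorems~\ref{th:lower} and~\ref{th:minimax}}

By (i), $\mac S_s$ is the smallest simplex containing $\mac S_s\cap\Delta$. By (ii), the noise can make the data look like $\mac S_s\cap\Delta$ when $s$ is of order $\beta/\mu$. This gives Theorem~\ref{th:lower}(a).

For part (b) with small $\tau$, we take $k=3$ and $s=5\tau$. The first three facets of $\mac S_s$ can then be turned through a large angle so that the volume decreases and $\mac K\cap\mac S_s$ stays covered. No simplex near $\Delta$ does as well.

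Theorem~\ref{th:minimax} uses approximate containment in both directions, as in (ii) and (iii). The full proofs are in Appendices~\ref{app:lower} and~\ref{app:minimax}.

\section{Conclusion}

We have determined, up to absolute constants, how much noise min-vol NMF tolerates under the $p$-SSC and how large its error is below that level. This answers the tightness question of~\cite{BGS} over the whole range from separability to the SSC.

\paragraph{Further research} Theorem~\ref{th:minimax} requires smaller noise than Theorem~\ref{th:upper}, and its lower bound is for well-conditioned bases. We do not know the largest noise level that an arbitrary estimator can tolerate. Our results also say nothing about the cost of solving~\eqref{eq:minvol}, with or without the $p$-SSC constraint.

\appendix

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

By homogeneity we may assume that $\|v_i\|=1$ for all $i$; a zero $v_i$ can be replaced by any admissible unit vector. If $T$ is a uniformly random $t$-subset of $[r]\setminus\{i\}$, expanding the square gives
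\begin{equation}\label{eq:moments}
\E\,v_i^\top\one_T=0,\qquad\E\,(v_i^\top\one_T)^2=\frac{t(d-t)}{d(d-1)} .
\end{equation}

\paragraph{Case 1: $\lceil p^2\rceil\le d/2$} Let $k=\lceil p^2\rceil$, let $T$ be a uniformly random $k$-subset of $[r]$, and let $h=\one_T/k\in\mac K$. Write $\E_i$ for the expectation given $i\notin T$, and put $Y_i=v_i^\top\one_T$. By~\eqref{eq:moments}, $\E_iY_i=0$ and $k/(2d)\le\E_iY_i^2\le k/d$.

By~\cite[Theorem~4]{Hoeffding}, the expectation of a continuous convex function of a sample sum is at most as large without replacement as with replacement. Therefore
\[
\E_iY_i^4\le\frac kd+\frac{3k^2}{d^2}\le\frac{5k}{2d}.
\]
Let $\chi_i$ be $Y_i$ clipped to $[-2,2]$. Then $\chi_iY_i\ge Y_i^2-Y_i^4/16$, since the right-hand side never exceeds $4$. Hence $\E_i[\chi_iY_i]\ge k/(3d)$. Define
\[
f_i=\frac r{r-k}\Big(1-\frac{\chi_i-\E_i\chi_i}4\Big)\quad\text{if }i\notin T,\qquad f_i=0\quad\text{if }i\in T.
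\]
Then $f_i\ge0$, $f_ih_i=0$, $\E f_i=1$ and $\E[f_iv_i^\top h]=-\E_i[\chi_iY_i]/(4k)\le-1/(12d)$. Finally,
\[
\E(f_i-1)^2\le\frac r{r-k}\Big(1+\frac k{16d}\Big)-1\le\frac{3k}r,
\]
so $\E\|f-e\|^2\le3k\le6p^2\le6\omega^2$.

\paragraph{Case 2: $\lceil p^2\rceil\ge r/2$} Here $p^2\ge r/4$. Let $k=\max\{1,\lfloor q^2/2\rfloor\}$. Then $q^2/4\le k\le d/2$ and $q^2-k\ge\mu^2k$.

Let $S$ be a uniformly random $k$-subset of $[r]$ and let $T$ be its complement. Let $P_T$ be the orthogonal projector onto the vectors supported on $T$ with zero sum. Put $\bar v_i=P_Tv_i$, and let $Q$ be the orthogonal projector onto the span of $\{\bar v_i:i\in S\}$. With an independent standard Gaussian vector $\xi$ and the convention $\sign0=0$, define
\[
u_l=\sqrt{Q_{ll}}\,\sign\big((Q\xi)_l\big),\qquad h=\frac{\one_T}{r-k}+\frac\mu{2r}P_Tu,\qquad
f_i=\begin{cases}\frac rk\big(1-\sign(\bar v_i^\top\xi)\big)&i\in S,\\0&i\in T.\end{cases}
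\]
The entries of $P_Tu$ lie in $[-2,2]$, so $h\in\Delta$. Since $\|u\|^2\le\operatorname{tr}Q\le k$,
\[
\|h\|^2\le\frac1{r-k}+\frac{\mu^2k}{r^2}\le\frac1{r-k}+\frac{q^2-k}{p^2(r-k)}=\frac1{p^2}.
\]
Thus $h\in\mac K$. Also $f_i\ge0$, $f_ih_i=0$, $\E f_i=1$ and $\E f_i^2\le2r/k$. Hence $\E\|f-e\|^2\le8r^2/q^2\le32\omega^2$.

The signs of two centered jointly Gaussian variables with correlation $x$ have expected product $\frac2\pi\arcsin x$, and $x\arcsin x\ge x^2$. Fix $S$ and $i\in S$ with $\bar v_i\ne0$. Since $Q\bar v_i=\bar v_i$,
\[
\E_\xi\big[\sign(\bar v_i^\top\xi)\,\bar v_i^\top u\big]=\frac2\pi\sum_{l:\,Q_{ll}>0}(\bar v_i)_l\sqrt{Q_{ll}}\,\arcsin\frac{(\bar v_i)_l}{\|\bar v_i\|\sqrt{Q_{ll}}}\ \ge\ \frac2\pi\|\bar v_i\|\ \ge\ \frac2\pi\|\bar v_i\|^2 .
\]
The resulting bound is trivial if $\bar v_i=0$. By~\eqref{eq:moments} with $t=r-k$,
\[
\E\big[\|\bar v_i\|^2\,\big|\,i\in S\big]=\frac td-\frac{d-t}{d(d-1)}=\frac{t-1}{d-1}\ge\frac12 .
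\]
Since $\E_\xi u=0$, $\E_\xi\sign(\bar v_i^\top\xi)=0$ and $\E[v_i^\top\one_T\mid i\in S]=0$, we conclude that
\[
\E[f_iv_i^\top h]=-\frac\mu{2r}\,\E\big[\sign(\bar v_i^\top\xi)\,\bar v_i^\top u\,\big|\,i\in S\big]\le-\frac{\mu}{2\pi r}.
\]
This proves the lemma.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $A_0=(W^\#)^\dagger W$. For a probability vector $y\in\R^n$, put $h=(H^\#)^\top y$ and $g=H^\top y$. Both $W^\#h$ and $Wg$ are within $\ve$ of $Xy$. So $\|Wg-W^\#h\|\le2\ve$ and $\|A_0g-h\|\le\eta$. Since $Ag$ is the orthogonal projection of $A_0g$ onto $\mac E$, we obtain~\eqref{eq:pair}. Every $h\in\mac K$ arises in this way, and so does every $g\in\mac K$ if $H$ is $p$-SSC.

The ball $\mac Q$ has radius $\varrho>1/r>\eta$ and is within $\eta$ of $\conv(A)\subseteq\mac E$. So $\conv(A)$ has dimension $d$ and $A$ is invertible. The columns of $A_0$ therefore span an affine hyperplane $\{x:u^\top x=\alpha\}$, with $\|u\|=1$ and $\alpha\ge0$. On $\mac Q$ we have $|u^\top h-\alpha|\le\eta$. Hence $\|Pu\|\le\eta/\varrho\le r\eta$ and
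\[
\alpha\ \ge\ \frac{|u^\top e|}r-\eta\ \ge\ \frac{\sqrt{1-r^2\eta^2}}{\sqrt r}-\eta\ \ge\ \frac{1-2r\eta}{\sqrt r}.
\]
The distance from the origin to $\mac E$ is $1/\sqrt r$, and projection does not increase $d$-dimensional volume. Computing determinants as base times height gives $|\det A_0|\ge(1-2r\eta)|\det A|$.

Finally, $W^\#(W^\#)^\dagger$ is an orthogonal projector, so $\det(A_0)^2\vol(W^\#)=\vol(W^\#A_0)\le\vol(W)$. Thus $|\det A_0|\le1$ and $\log|\det A|\le-\log(1-2r\eta)\le3r\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Note that $r\eta\le\beta\le10^{-6}\mu^2$. For $h\in\mac K$, let $h+z(h)$ be the nearest point of $\conv(A)$. Then
\begin{equation}\label{eq:z}
e^\top z(h)=0,\qquad\|z(h)\|\le\eta,\qquad R(h+z(h))\ge0,\qquad\text{and hence}\quad\rho_i^\top h\ge-\eta\nu_i .
\end{equation}
In particular, $\lambda_i\ge-\eta\nu_i$.

Let $\pi(i)$ be the position of a largest entry of $\rho_i$, and let $\gamma_i$ be the mean of its other entries. Then
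\[
\rho_i=b_ie_{\pi(i)}+\gamma_ie+v_i,\qquad b_i\ge0,\qquad e^\top v_i=e_{\pi(i)}^\top v_i=0 .
\]
If $\vf_i\in[0,\pi/2]$ is the angle between $P\rho_i$ and $Pe_{\pi(i)}$, then
\begin{equation}\label{eq:angle}
b_i=\nu_i\cos\vf_i,\qquad\sqrt{r/d}\,\|v_i\|=\nu_i\sin\vf_i,\qquad r\lambda_i=r\gamma_i-\nu_i(1-\cos\vf_i).
\end{equation}
Put $\vf_0=\mu/50$. Among the indices with $\nu_i\in[1/2,2]$ and $\vf_i\le\vf_0$, choose a maximal set $\mac G$ on which $\pi$ is injective. After permuting the columns of $A$, we may assume that $\pi(i)=i$ on $\mac G$. We apply Lemma~\ref{lem:had} with the indices of $\mac G$ ordered first, and obtain
\begin{equation}\label{eq:budget}
\textstyle\sum_iD_i\le5r\eta\le5\beta .
\end{equation}

\paragraph{Unmatched facets} We claim that
\begin{equation}\label{eq:bad}
D_i-r\eta\nu_i\ge\vf_0^2/8\qquad\text{for all }i\notin\mac G .
\end{equation}
There are three cases.
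\begin{itemize}
\item Suppose $\nu_i\notin[1/2,2]$. Then the left-hand side is at least $\psi(\nu_i)-2r\eta\nu_i\ge1/10$.
\item Suppose $\nu_i\in[1/2,2]$ and $\vf_i>\vf_0$. Put $t=1/\cos\vf_0$ and $h=e/r-t\varrho P\rho_i/\|P\rho_i\|$. The smallest entry of $h$ is $(1-t\cos\vf_i)/r\ge0$. Also $t^2\le1+\mu^2\le q^2$, so $t\varrho\le1/\omega$ and $h\in\mac K$. We have $\rho_i^\top h=\lambda_i-(t-1)\nu_i/r$ and $t-1\ge\vf_0^2/2$. By~\eqref{eq:z}, the left-hand side is at least $\nu_i(\vf_0^2/2-2r\eta)\ge\vf_0^2/8$.
\item Suppose $\nu_i\in[1/2,2]$ and $\vf_i\le\vf_0$. By maximality, $\pi(i)=\pi(j)$ for some $j\in\mac G$. Since $x_i/\nu_i=e/r+\sqrt{d/r}\,P\rho_i/\|P\rho_i\|$, we have $\|x_i/\nu_i-x_j/\nu_j\|\le2\vf_0\le1/2$. As $j$ precedes $i$, this gives $t_i\le\nu_i/2$. The left-hand side is then at least $\log2-4r\eta$.
\end{itemize}

\paragraph{Matched facets} Let $V=\sum_{i\in\mac G}\|v_i\|$ and $\Gamma=\sum_{i\in\mac G}\gamma_i$. For $i\in\mac G$ we have $1-\cos\vf_i\le\vf_0\sin\vf_i$. So~\eqref{eq:angle} and $r/d\le3/2$ give
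\begin{equation}\label{eq:good}
\textstyle\sum_{i\in\mac G}D_i\ge r\Gamma-\mu V/40 .
\end{equation}
Apply Lemma~\ref{lem:test} to the vectors $v_i$, $i\in\mac G$, completed by zero vectors, and let $z=z(h)$. For $i\in\mac G$ we have $f_i\rho_i^\top h=f_i\gamma_i+f_iv_i^\top h$, because $f_ih_i=0$. Since $\sum_{i=1}^r\rho_i^\top z=e^\top z=0$,
\[
\sum_{i\in\mac G}f_i\,\rho_i^\top z=\sum_{i\in\mac G}(f_i-1)b_iz_i+\sum_{i\in\mac G}(f_i-1)v_i^\top z-\sum_{i\notin\mac G}\rho_i^\top z .
\]
We have $b_i\le2$ on $\mac G$, $\E\|f-e\|\le6\omega$ and $\E|f_i-1|\le2$. So the three terms have expectation at most $12\omega\eta$, $2\eta V$ and $\eta\sum_{i\notin\mac G}\nu_i$, respectively. Take expectations in $\sum_{i\in\mac G}f_i\rho_i^\top(h+z)\ge0$ and multiply by $r$:
\begin{equation}\label{eq:tested}
r\Gamma\ \ge\ \Big(\frac\mu{12}-2r\eta\Big)V-12\beta-r\eta\sum_{i\notin\mac G}\nu_i .
\end{equation}

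\paragraph{Conclusion} Combining \eqref{eq:budget}--\eqref{eq:tested} gives
\[
\frac{\mu V}{20}+\frac{\mu^2}{20000}\,(r-|\mac G|)\ \le\ 17\beta .
\]
Since $17\beta<\mu^2/20000$, we get $\mac G=[r]$ and $V\le340\beta/\mu$. Then \eqref{eq:budget} and~\eqref{eq:good} give $r\Gamma\le14\beta$. By~\eqref{eq:z}, $\gamma_i=\rho_i^\top c_i\ge-2\eta$, so $\sum_i|\gamma_i|\le\Gamma+4r\eta\le9\beta$.

The off-diagonal entries in column $l$ of $R$ are $\gamma_i+(v_i)_l$. Their absolute values sum to at most $9\beta+V\le350\beta/\mu$. Each column of $R$ sums to one, so $\|R-I\|_1\le700\beta/\mu<10^{-3}$. The Neumann series now gives $\|A-I\|_1\le800\beta/\mu$.\qed

\subsection{Last steps of the proof}

Let $W$ be feasible with $\vol(W)\le\vol(W^\#)$. Every optimal solution qualifies, because $(W^\#,H^\#)$ is feasible. Take $A$ from Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:stab}, we may permute the columns of $W$ so that $\|A-I\|_1\le800\beta/\mu\le1$.

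It remains to bound $U=W-W^\#A$. As in~\cite{BGS}, we use a shrunken copy of $\Delta$ inside $\mac K$. The columns of $M=\omega^{-1}I+(1-\omega^{-1})ee^\top/r$ belong to $\mac K$, and $M^{-1}=\omega I-(\omega-1)ee^\top/r$ satisfies $\|M^{-1}\|_1\le2\omega$. Applying~\eqref{eq:pair} to these columns gives matrices $G,Z$ with
\[
AG=M+Z,\qquad\|Z\|_{1,2}\le\eta,\qquad\|UG\|_{1,2}\le2\ve+\|W^\#\|\eta\le2\|W^\#\|\eta .
\]
Since $\|M^{-1}\|_1\|Z\|_1\le2\omega\sqrt r\,\eta\le1/2$, the matrix $M+Z$ is invertible and $\|G^{-1}\|_1=\|(M+Z)^{-1}A\|_1\le8\omega$. Hence
\begin{equation}\label{eq:U}
\|U\|_{1,2}\le16\|W^\#\|\,\omega\eta\le16\|W^\#\|_{1,2}\,\beta .
\end{equation}
It follows that
\[
\|W-W^\#\|_{1,2}\le\|W^\#\|_{1,2}\|A-I\|_1+\|U\|_{1,2}\le816\|W^\#\|_{1,2}\frac\beta\mu\le1632\,\|W^\#\|_{1,2}\frac{pr^{3/2}}\tau\frac\ve\sigma .
\]
This proves Theorem~\ref{th:upper}.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

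\subsection{Proof of Lemma~\ref{lem:real}}

Choose a polytope $\mac K'$ with $\mac K\subseteq\mac K'\subseteq\Delta$, so close to $\mac K$ that $W^\#\mac K'$ is within $2\ve$ of $W^\#\mac Y$. For $j\ge2$, let $\mac U_j$ be a finite set of unit vectors of $\R^r$ whose convex hull contains the centered ball of radius $1-1/j$. The $j$th instance has two kinds of data points.
\begin{itemize}
\item For each vertex $h$ of $\mac K'$, take the midpoint of $W^\#h$ and its nearest point in $W^\#\mac Y$. The corresponding row of $H^\#$ is $h^\top$.
\item For each vertex $y$ of $\mac Y$ and each $u\in\mac U_j$, take $W^\#y+\ve u$. The corresponding row of $H^\#$ is $y^\top$.
\end{itemize}
Assumption~\ref{ass} holds. All data points are within $\ve$ of $W^\#\mac Y$, so every $W$ with $W^\#\mac Y\subseteq\conv(W)$ is feasible. Conversely, if $W$ is feasible, comparing support functions on the points of the second kind shows that $W^\#\mac Y$ is within $\ve/j$ of $\conv(W)$.

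The set $\conv(W^\#\mac Y\cup\{0\})$ has nonempty interior. So, for large $j$ and all feasible $W$, the simplex $\conv([W,0])$ contains a fixed ball. Its volume is $|\det W|/r!$, so the feasible $W$ with $|\det W|\le|\det W^\#|$ are bounded uniformly in $j$. The feasible set is closed, so optimal solutions exist. Any cluster point $W$ of optimal solutions as $j\to\infty$ satisfies $W^\#\mac Y\subseteq\conv(W)$ and minimizes $|\det W|$ under this constraint. Hence every sufficiently large $j$ works.\qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

We first show that, for $i\ne1$ and $|t|\le1$,
\begin{equation}\label{eq:support}
h_i+th_1\ \ge\ \frac{t-t^2}d-\frac{2|t|\mu}\omega\qquad\text{for all }h\in\mac K,
\end{equation}
and that the last term can be dropped for $h\in\mac Q$. We have
\[
h_i+th_1=\Big(1-\frac td\Big)h_i+\frac td+t(e_1-c_i)^\top(h-c_i),\qquad
\|h-c_i\|^2=\|h\|^2-\frac1d+\frac{2h_i}d .
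\]
Here $\|e_1-c_i\|\le1$. The quantity $\|h\|^2-1/d$ is at most $\tau^2/(p^2d)\le(2\mu/\omega)^2$ on $\mac K$, and at most $0$ on $\mac Q$. The claim now follows from $h_i/2-|t|\sqrt{2h_i/d}\ge-t^2/d$.

Below we use that $|\mac J|\ge\max\{2,2r/5\}$, and we take $s_0$ small enough.

\paragraph{(i) and (iii)} Let $g\in\mac K$, $h=A_sg$ and $\theta'=\theta/(1-s)$. By~\eqref{eq:bary}, $h_j\ge0$ for $j\le k$, and $h_i=\zeta(g_i-\theta'g_1)+a$ for $i\in\mac J$. Since $\theta'(1+\theta')<(1+3s)\theta$ and $0<\zeta<1$, inequality~\eqref{eq:support} with $t=-\theta'$ gives $h_i>-2\theta'\mu/\omega$. It gives $h_i>0$ if $g\in\mac Q$, which is (i).

The point $o=A_se/r$ has entries at least $1/(2r)$. So $(1-\alpha)h+\alpha o\in\Delta$ for $\alpha=4r\theta'\mu/\omega=O(s\mu/\omega)$. As $\|h-o\|\le\|A_s\|/\omega\le2/\omega$, we obtain (iii).

\paragraph{(ii)} There is $u=O(\theta(\mu+s)/r)$ such that $a-\theta h_1-h_i\le u$ for all $h\in\mac K$ and $i\in\mac J$. If $\mu=1$, take $u=a$. If $\mu<1$, then $\omega\ge r/3$, and the claim follows from~\eqref{eq:support} with $t=\theta$.

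Let $h\in\mac K\setminus\mac S_s$, and let $\bar h$ be the mean of its entries on $\mac J$. We claim that $\bar h\ge1/(5r)$. For $k=1$, this holds because $h\notin\mac S_s$ forces $h_1<a/\theta\le3/5$. For $k=3$, we have $p^2\ge3$ and $q^2\le17/16$, so
\[
\bar h\ \ge\ \frac1r-\frac{\|P\one_{\mac J}\|}{|\mac J|\,\omega}=\frac1r\Big(1-\frac{\sqrt3\,q}{p\sqrt{|\mac J|}}\Big)\ \ge\ \frac1{5r}.
\]
For $i\in\mac J$, replace $h_i$ by $(1-\alpha)h_i+\alpha\bar h$, where $\alpha=10ru\le1$. The new point lies in $\Delta$ and its norm has not increased, so it lies in $\mac K$. It is at distance at most $\alpha/\omega$ from $h$, which is the required bound. Put $b=a-\theta h_1\le1/(10r)$. The new entries are at least $b-u+\alpha(\bar h-b)\ge b$, so the new point lies in $\mac S_s$.

\paragraph{(iv)} We have $(A_s)_{11}=\zeta/(1-s)$ and $\zeta\ge1-s(1+3s)/2$.\qed

\subsection{Proof of part (a)}

We use the following uniqueness criterion.
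\begin{quote}
(U) If $\mac Y\subseteq\conv(B)$ and $B^{-1}\mac Y$ contains a neighborhood of $\mac Q$ relative to $\Delta$, then $B$ is the only $\mac Y$-optimal matrix, up to a permutation of its columns.
\end{quote}
Indeed, $B^{-1}\mac Y$ then contains $\{h\in\Delta:\|h\|\le1/p'\}$ for some $p'<\sqrt d$. If $A$ is $\mac Y$-optimal, Lemma~\ref{lem:stab} with $p'$ and $\eta=0$ shows that $B^{-1}A$ is a permutation matrix.

Take $k=1$, $\mac Y=\mac S_s\cap\Delta$ and $s=c_1\beta/\mu$, where $c_1$ is a small absolute constant. Then $s\le\min\{\mu,s_0\}$. The displacement in Lemma~\ref{lem:tilt}(ii) has norm at most $2Cc_1\eta\le\ve/\sigma$, and its first entry is zero. So $W^\#\mac K$ is within $\ve$ of $W^\#\mac Y$, whatever the value of $L$.

By Lemma~\ref{lem:tilt}(i) and (U), $A_s$ is the only $\mac Y$-optimal matrix up to permutation. By (iv), $\err(W^\#,W^\#A_s)\ge Ls/3$. Lemma~\ref{lem:real} with $\delta=Ls/12$ gives an instance in which every optimal solution has error at least $Ls/4$.\qed

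\subsection{Proof of part (b)}

By~\eqref{eq:params}, the hypothesis gives $\ve/\sigma\ge C\mu^2/(4r\omega)$. By Lemma~\ref{lem:real}, it suffices to find $\mac Y$ such that $\mac K$ is within $O(\mu^2/(r\omega))$ of $\mac Y$ and every $\mac Y$-optimal $A$ has $\err(I,A)\ge c$. Let $\tau_0$ be a small absolute constant.

\paragraph{Case 1: $\tau\ge\tau_0$} Use the polytope of part (a) with $s=s_0$.

\paragraph{Case 2: $\tau<\tau_0$ and $r\in\{3,4\}$} Let $B=ee^\top/r-(1-\tau^2)P$ and $\mac Y=\conv(B)\cap\Delta$. The ball $B\mac Q$ lies in the relative interior of $\Delta$, so (U) applies. The set $\mac K$ is within $1/\omega-(1-\tau^2)\varrho=O(\tau^2)$ of this ball. The diagonal entries of $B$ are at most $-1/4$, so $\err(I,B)\ge1/4$.

\paragraph{Case 3: $\tau<\tau_0$ and $r\ge5$} Here $\mu=\tau$ and $r/3\le\omega\le r$. Take $k=3$ and $s=5\tau$.

\emph{A simplex smaller than $\mac S_s$.} Let $\kappa=\sqrt{1-2s/3}$ and define three vectors of $\R^3$:
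\[
y_1=\Big(-\frac13,\frac23,\frac23\Big),\quad
y_2=\Big(\frac23-\frac s2,\ \frac16-\frac\kappa2,\ \frac16+\frac\kappa2\Big),\quad
y_3=\Big(\frac23-\frac s2,\ \frac16+\frac\kappa2,\ \frac16-\frac\kappa2\Big).
\]
A direct computation gives
\[
\bar y:=y_1+y_2+y_3=(1-s,1,1),\qquad\|y_j\|=e^\top y_j\le1,\qquad|\det(y_1,y_2,y_3)|=\kappa^3\ge1-s+\frac{s^2}6 .
\]
Put $\hat y_j=(1-2\tau^2)y_j+2\tau^2\bar y/3$. These vectors also sum to $\bar y$, and
\begin{equation}\label{eq:gain}
|\det(\hat y_1,\hat y_2,\hat y_3)|=(1-2\tau^2)^2\kappa^3\ge1-s+\tfrac{25}6\tau^2-4\tau^2>1-s .
\end{equation}
Since $q-1\le\tau^2/2$, we also have
\[
e^\top\hat y_j-q\|\hat y_j\|\ge-(q-1)+\tfrac23\tau^2(3-s-\sqrt3\,q)\ge0 .
\]
Extend $\hat y_j$ by zeros to $\R^r$. Then $\|P\hat y_j\|\le e^\top\hat y_j\sqrt{1/q^2-1/r}=\omega\,e^\top\hat y_j/r$, and therefore $\hat y_j^\top h\ge0$ on $\mac K$.

Let $\hat R$ be $R_s$ with its first three rows replaced by $\hat y_j^\top/\zeta$. Then $e^\top\hat R=e^\top$. Both matrices are block triangular with the same lower blocks, so~\eqref{eq:gain} gives $|\det\hat R|>|\det R_s|$. Define
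\[
\mac Y=\Delta\cap\mac S_s\cap\{h:\hat y_j^\top h\ge0\text{ for }j=1,2,3\}\ \subseteq\ \conv(\hat R^{-1}).
\]
This polytope contains $\mac K\cap\mac S_s$. By Lemma~\ref{lem:tilt}(ii), $\mac K$ is within $\eta_0=O(\tau^2/r^2)$ of $\mac Y$. As $\eta_0<\varrho$, the polytope has dimension $d$. Every $\mac Y$-optimal $A$ satisfies
\begin{equation}\label{eq:smaller}
|\det A|\le1\qquad\text{and}\qquad|\det A|<|\det A_s| .
\end{equation}

\emph{No optimal simplex is near $\Delta$.} Suppose that a $\mac Y$-optimal $A$ has $\|A-I\|_{1,2}\le\tau_0$ after a permutation of its columns. We use the notation of Lemma~\ref{lem:had}. As in~\eqref{eq:z}, $\lambda_i\ge-\eta_0\nu_i$. So that lemma and~\eqref{eq:smaller} give
\[
\textstyle\sum_i\big(\psi(\nu_i)-r\eta_0\nu_i\big)\le0 .
\]
Each term is at least $\log(1-r\eta_0)\ge-2r\eta_0$. Hence each term is at most $2r^2\eta_0=O(\tau^2)$, which gives $\nu_i=1+O(\tau)$.

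Fix $i$. We have $\rho_i^\top A(e_i-c_i)=1$. The vector $(A-I)(e_i-c_i)$ is orthogonal to $e$ and has norm at most $2\tau_0$. Therefore
\[
\nu_i\cos\angle(P\rho_i,Pe_i)=\rho_i^\top(e_i-c_i)\ge1-2\tau_0\nu_i ,
\]
so this angle is $O(\sqrt{\tau_0})$. Let $v=PA_s^\top\rho_i=PA_s^\top P\rho_i$. Since $\|A_s-I\|=O(\tau)$, the angle between $v$ and $Pe_i$ is also $O(\sqrt{\tau_0})$.

The minimum of $\rho_i^\top h$ over $A_s\mac Q$ is attained at $h=A_sg$, where $g=e/r-\varrho v/\|v\|$. As $c_i=e/r-\varrho Pe_i/\|Pe_i\|$, we have $\|g-c_i\|=O(\sqrt{\tau_0}/r)$. By~\eqref{eq:bary}, $d\,(h_1,h_2,h_3)$ is thus within $O(\sqrt{\tau_0})$ of a $0/1$ vector with at most one zero. Such a vector has inner product at least $1/3$ with each vector $\frac23e-e_j$ of $\R^3$, and $\hat y_j$ is within $O(\tau)$ of $\frac23e-e_j$. So $\hat y_j^\top h\ge0$ for $j=1,2,3$ if $\tau_0$ is small enough.

By Lemma~\ref{lem:tilt}(i) we also have $h\in\Delta\cap\mac S_s$. Hence $h\in\mac Y\subseteq\conv(A)$ and $\rho_i^\top h\ge0$. This holds for every $i$, so $A_s\mac Q\subseteq\conv(A)$. Lemma~\ref{lem:had} applied to $A_s^{-1}A$ now gives $|\det A|\ge|\det A_s|$, contradicting~\eqref{eq:smaller}. Therefore $\err(I,A)>\tau_0$.\qed

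\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

The bound on $\ve$ implies~\eqref{eq:threshold} and $\eta\le10^{-6}\mu^2/r^5$. By~\eqref{eq:params}, $rp^2/(q\tau)$ and $\omega^2/\mu$ agree up to a factor $\sqrt2$.

\subsection{Proof of part (a)}

If $q\le4$, then $p^2\ge r/17$ and the claim follows from Theorem~\ref{th:upper}. So let $q>4$, which gives $\mu=1$. Take $A$ as in the last steps of Appendix~\ref{app:upper}, and put $R=A^{-1}$ and $F=A-I$. Then $\|F\|\le\sqrt r\|F\|_1\le800r^{5/2}\eta$. Hence $\|F\|^2\le\eta$ and $\|R\|\le2$.

Let $h\in\mac K$ and $f\ge0$ with $f^\top h=0$. By the last sentence of Lemma~\ref{lem:reduce}, $Ah$ is within $\eta$ of $\Delta$. So $f^\top Fh\ge-\eta\|Pf\|$. On the other hand,~\eqref{eq:z} gives
\[
0\le R(h+z(h))=h-Fh+R\big(F^2h+z(h)\big),
\]
where the last term is orthogonal to $e$ and has norm at most $4\eta$. Together these yield
\begin{equation}\label{eq:two}
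|f^\top Fh|\le4\eta\|Pf\| .
\end{equation}

Fix $l$ and put $v=Fe_l$. Let $k=\lceil p^2+\min\{p^2,q^2/2\}\rceil$ and $x=1/(2\omega)$. Then
\[
k\le3p^2,\qquad \frac{q^2}4\le d-k\le q^2,\qquad\frac1{p^2}-\frac1k\ge\min\Big\{\frac1{2p^2},\frac{q^2}{4p^4}\Big\}\ge x^2 .
\]
Split $[r]\setminus\{l\}$ into sets $T$ and $S$ with $|T|=k$. Both $\one_T/k$ and $xe_l+(1-x)\one_T/k$ belong to $\mac K$. Applying~\eqref{eq:two} to these two points gives
\[
|f^\top v|\le16\,\omega\eta\,\|Pf\|\qquad\text{for every $f\ge0$ supported on $S$.}
\]
First take for $f$ the positive part, and then the negative part, of $v$ restricted to $S$. This gives $\sum_{i\in S}v_i^2=O(\omega^2\eta^2)$. Averaging over all splits,
\[
\textstyle\sum_{i\ne l}v_i^2=O(\omega^2\eta^2r/q^2)=O(\omega^4\eta^2).
\]
Next take $f=\one_S$, for which $\|Pf\|^2=|S|(k+1)/r\le4p^2q^2/r$. Since $e^\top v=0$, the average of $f^\top v$ over all splits is $-|S|v_l/d$. Hence $|v_l|=O(\omega\eta\,p\sqrt r/q)=O(\omega^2\eta)$.

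Thus $\|F\|_{1,2}=O(\omega^2\eta)$. With~\eqref{eq:U}, we obtain $\|W-W^\#\|_{1,2}\le\|W^\#\|\|F\|_{1,2}+\|U\|_{1,2}=O(\|W^\#\|\omega^2\eta)$.\qed

\subsection{Proof of part (b)}

Take $k=1$ and $s=c_1\omega^2\eta/\mu$ with a small absolute constant $c_1$, so that $s\le\min\{\mu,s_0\}$. Put $W_1=\frac32\sigma I$ and $W_2=\frac32\sigma A_s$. Their singular values lie in $[\sigma,2\sigma]$, and $\err(W_1,W_2)\ge\sigma s/2$ by Lemma~\ref{lem:tilt}(iv).

Since $\omega\le r$, parts (ii) and (iii) of that lemma show that $W_1\mac K$ is within $\ve$ of $\conv(W_2)$ and that $W_2\mac K$ is within $\ve$ of $\conv(W_1)$. Choose a polytope $\mac K'$ with $\mac K\subseteq\mac K'\subseteq\Delta$ for which both statements hold with $2\ve$. For each vertex $h$ of $\mac K'$ and each $j\in\{1,2\}$, take as a data point the midpoint of $W_jh$ and its nearest point in $\conv(W_{3-j})$.

Every data point is within $\ve$ of both simplices. For each $j$, the corresponding weights can be chosen to include all vertices of $\mac K'$, so they form a $p$-SSC matrix. This gives the two decompositions.\qed

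\end{document}
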